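\documentclass[10pt,conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathsf T}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\defeq}{\triangleq}
\newcommand{\cA}{\mathcal A}
\newcommand{\cN}{\mathcal N}
\newcommand{\cdk}{\mathfrak i}
\newcommand{\pim}{\pi_{\mathsf M}}
\newcommand{\pic}{\pi_{\mathsf C}}
\newcommand{\MSE}{\mathsf{MSE}}
\newcommand{\proj}[2]{\Pi(#1;#2)}
\newcommand{\norm}[1]{\lVert #1\rVert}

\begin{document}

\title{A Short Proof of the MSE Gap for Universal Distributed Features via a Gaussian Shift}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
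This paper revisits the cost of sending task-independent features to a center node that has side information. Yuan, Tang, and Huang showed that, under weak dependence, the mean-squared error (MSE) gap to the best task-specific features is a weighted energy of the task on the discarded modes. Their derivation rests on an expansion of the posterior. We give a short proof, in the same Gaussian model, that computes no posterior. One shift of the noise shows that a linear estimator is nearly optimal in every dimension, and Bessel's inequality does the rest. The proof covers every feature budget and every square-integrable task. For block length $N$ and dependence level $\epsilon$, it also replaces the $o(\epsilon^2)$ remainder by an explicit bound of order $N^2\epsilon^4$.
\end{abstract}

\section{Introduction}\label{sec:intro}

The nodes of a sensing network often have to choose their features before the estimation task is known. Universal features \cite{huang2024,xu2021,xu2024} address this by keeping the leading singular functions, or modes, of the canonical dependence kernel (CDK). Yuan, Tang, and Huang \cite{yuan2026} extended this design to a center node with side information. Their main result \cite[Thm.~1]{yuan2026} gives the leading-order gap in mean-squared error (MSE) between their features and the best features for a given task.

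The only proof we know of is the original one. It expands the posterior, integrates the expansion, computes the variance of the result, and identifies this variance with a projection in a tensor-product space. It then specializes the posterior to the modal features and compares the two errors through a triple orthogonal decomposition. Two estimates are left implicit along the way. First, the remainder of the posterior depends on an unbounded observation and has to be controlled in mean square. Second, the benchmark is an infimum over features of all dimensions, so this control has to be uniform.

Our argument draws on known ideas. Near-linearity of the conditional mean at low signal-to-noise ratio is classical \cite{guo2005,guo2011}, and \cite[App.~D.2]{ryckeboer2026} gives a pointwise bound for bounded scalar inputs. A change of measure followed by Cauchy--Schwarz is the device of Hammersley \cite{hammersley1950} and of Chapman and Robbins \cite{chapman1951}. Independent copies of the signal are standard in second-moment calculations \cite{ingster2003}. Closest in method are the dual certificates of Sohn and Wein \cite[Prop.~1.3]{sohn2025}, stated for unrestricted estimators in \cite[Sec.~5.3]{li2026}. There, the target is replaced by a variable of small norm that has the same correlation with every estimator.

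In this paper, we obtain such a certificate for the error of a linear estimator by shifting the noise from the signal to an independent copy of it. This gives one elementary, dimension-free lemma, which serves both the task-specific and the universal features. The posterior expansions, the inverse-covariance calculations, and the triple decomposition are no longer needed, and the two estimates above require no separate argument. We keep the definitions of \cite{yuan2026} and its final comparison of modal energies, but assume none of its results.

\section{System Model and Preliminaries}\label{sec:model}

\subsection{System Model}
Let $Y$ be a latent parameter, $S$ the side information, and $X=(X^{(1)},\dots,X^{(K)})$ the joint observation of $K$ nodes. Given $(S,Y)$, the samples $X_1,\dots,X_N$ are independent with law $P_{X|S,Y}$. Node $k$ averages a zero-mean, square-integrable vector function $f^{(k)}$ of its own component over the block. From these averages and $S$, the center node estimates $\psi(Y)$ for a task $\psi\in L^2(P_Y)$.

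For a zero-mean vector function $f$ of $X$, write $\E[f|s,y]\defeq\E[f(X)|S=s,Y=y]$ and $\Lambda_f\defeq\E[f(X)f(X)^{\T}]$. As in \cite[Sec.~III-A]{yuan2026}, the block average $U_f$ of $f$ is modeled by
\begin{equation}
U_f\mid (S,Y)=(s,y)\;\sim\;\cN\bigl(\E[f|s,y],\tfrac1N\Lambda_f\bigr).
\label{eq:model}
\end{equation}
The least MSE over all measurable estimators, and the task-specific benchmark, are
\begin{align*}
\MSE_\psi(f)&\defeq\E[\Var(\psi(Y)|U_f,S)],\\
\MSE^*_\psi&\defeq\inf_f\MSE_\psi(f).
\end{align*}
The infimum runs over stacked local maps $f=(f^{(1)},\dots,f^{(K)})$ of any finite dimension. We put $v_\psi\defeq\E[\Var(\psi(Y)|S)]$. Conditional statements hold almost everywhere.

\subsection{Canonical Dependence Kernel and Modal Decomposition}
Let $\langle\cdot,\cdot\rangle$, $\norm{\cdot}$, and $\proj{\cdot}{\mathcal V}$ denote the inner product, the norm, and the orthogonal projection onto $\mathcal V$ in $L^2(P_X)$. Let $|\cdot|$ be the Euclidean norm. The CDK is $\cdk(\cdot,s,y)\defeq dP_{X|s,y}/dP_X-1$, so that
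\begin{equation}
\E[b|s,y]=\E[b]+\langle b,\cdk(\cdot,s,y)\rangle,\qquad b\in L^2(P_X).
\label{eq:pairing}
\end{equation}
Our weak-dependence assumption is
\begin{equation}
\norm{\cdk(\cdot,s,y)}\le\epsilon\quad\text{for all }(s,y).
\label{eq:weak}
\end{equation}
It follows from the assumption $\sup|\cdk|=O(\epsilon)$ of \cite{yuan2026} after rescaling $\epsilon$ by a constant.

The \emph{additive space} $\cA\subseteq L^2(P_X)$ is the closure of the set of sums of local functions. The \emph{conditional-additive component} \cite[Def.~1]{yuan2026} is obtained by centering the CDK given $S$ and projecting it onto $\cA$:
\begin{equation}
\pic(\cdot,s,y)\defeq\Pi\bigl(\cdk(\cdot,s,y)-\cdk_0(\cdot,s);\cA\bigr),
\label{eq:pic}
\end{equation}
where $\cdk_0(x,s)\defeq\E[\cdk(x,s,Y)|S=s]$. Following \cite{yuan2026}, let its modal decomposition be
\begin{equation}
\pic(x,s,y)=\sum_{i=1}^r\sigma_i f_i^*(x)\,g_i^*(y,s),
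\label{eq:modes}
\end{equation}
with $\sigma_1\ge\dots\ge\sigma_r>0$ and with orthonormal families $f_i^*\in\cA$ and $g_i^*\in L^2(P_{Y,S})$. The $f_i^*$ have mean zero, because $1\in\cA$ and $\langle1,\cdk(\cdot,s,y)\rangle=0$.

\section{Gaussian Shift and Linear Estimation}\label{sec:linear}
This section bounds the error of estimating from a weak signal in Gaussian noise, and then applies the bound to block averages.

\subsection{A Dimension-Free Bound}
\begin{lemma}\label{lem:shift}
Let $T$ be a real random variable with mean zero and variance $v<\infty$, and let $B\in\R^m$ be a random vector with $|B|\le\delta\le1/2$. Let $Z=B+W$, where $W\sim\cN(0,I_m)$ is independent of $(T,B)$, and put $c\defeq\E[TB]$. Then
\begin{align*}
v-|c|^2-25\delta^4v&\le\E[\Var(T|Z)]\\
&\le\E[(T-c^{\T}Z)^2]\le v-|c|^2+\delta^4v.
\end{align*}
\end{lemma}

The proof is in Appendix~\ref{app:shift}. It shows that the error $T-c^{\T}Z$ is almost orthogonal to every function of $Z$.

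\subsection{Estimation with Given Features}
For a task $\psi$, define
\[
\rho_{\psi,i}(s)\defeq\E[g_i^*(Y,s)\psi(Y)|S=s],\quad
h_s\defeq\sum_{i=1}^r\sigma_i\rho_{\psi,i}(s)f_i^*.
\]
The function $h_s$ is the projected task image of \cite{yuan2026}. For $b\in\cA$, \eqref{eq:pairing} and \eqref{eq:pic} give $\E[b|s,y]-\E[b|s]=\langle b,\pic(\cdot,s,y)\rangle$. Multiplying by $\psi(y)$, averaging over $y$ given $s$, and using \eqref{eq:modes}, we get
\begin{equation}
\Cov\bigl(\psi(Y),\E[b|s,Y]\bigm|S=s\bigr)=\langle b,h_s\rangle.
\label{eq:cov}
\end{equation}
Lemma~\ref{lem:shift} now yields a quantitative form of \cite[Eq.~(16)]{yuan2026}.

\begin{proposition}\label{prop:given}
Let $N\epsilon^2\le1/4$, and let $f$ be a finite vector of zero-mean functions in $\cA$. Let $a(s)$ satisfy $a(s)^{\T}f=\proj{h_s}{\spn\{f\}}$. Then $\MSE_\psi(f)$ and the MSE of the estimator $\E[\psi(Y)|S]+Na(S)^{\T}U_f$ are each equal to
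\begin{equation}
v_\psi-N\,\E\norm{\proj{h_S}{\spn\{f\}}}^2+\theta N^2\epsilon^4v_\psi
\label{eq:given}
\end{equation}
for some $\theta\in[-25,1]$.
\end{proposition}

\begin{proof}
Take an orthonormal basis $e=(e_1,\dots,e_m)^{\T}$ of $\spn\{f\}$ and write $f=Qe$, where $Q$ has full column rank. By \eqref{eq:model}, $U_f=QZ/\sqrt N$ with
\[
Z=B+W,\qquad B=\sqrt N\,\E[e|S,Y],
\]
and $W\sim\cN(0,I_m)$ independent of $(S,Y)$. Observing $U_f$ is therefore the same as observing $Z$.

Condition on $S=s$, and let $T=\psi(Y)-\E[\psi(Y)|S=s]$. By \eqref{eq:pairing}, Bessel's inequality, and \eqref{eq:weak},
\[
|B|^2=N\sum_{j=1}^m\langle e_j,\cdk(\cdot,s,Y)\rangle^2\le N\epsilon^2.
\]
By \eqref{eq:cov}, the vector $c=\E[TB|S=s]$ has entries $\sqrt N\langle e_j,h_s\rangle$. Thus $c/\sqrt N$ lists the coordinates of $\proj{h_s}{\spn\{f\}}=a(s)^{\T}Qe$ in the basis $e$, and so
\[
|c|^2=N\norm{\proj{h_s}{\spn\{f\}}}^2,\quad c^{\T}Z=Na(s)^{\T}U_f.
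\]
Apply Lemma~\ref{lem:shift} with $\delta=\sqrt N\epsilon$ and average over $s$.
\end{proof}

\section{MSE Gap of the Universal Features}\label{sec:gap}
We first recall the universal features and prove the gap formula, and then explain how it depends on the model \eqref{eq:model}.

\subsection{Optimality and Universality}
Fix a budget $d$, and let $q\defeq\min\{d,r\}$. The \emph{universal features} \cite[Eq.~(23)]{yuan2026} are zero-mean local maps $\tilde f^{(k)}$ of dimension $d$ whose sum $\tilde f=\sum_k\tilde f^{(k)}$ satisfies
\begin{equation}
\tilde f(x)^{\T}\tilde g(y,s)=\sum_{i=1}^q\sigma_if_i^*(x)\,g_i^*(y,s)
\label{eq:universal}
\end{equation}
for some square-integrable $\tilde g$. We allow any such pair. Appendix~\ref{app:hscore} recalls why maximizing the nested H-score produces one.

The center node receives the aggregate $V=U_{\tilde f}$ and uses
\begin{equation}
\hat\psi(V,S)=\E[\psi(Y)|S]+N\,\tilde c_\psi(S)^{\T}V,
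\label{eq:estimator}
\end{equation}
where $\tilde c_\psi(s)\defeq\E[\tilde g(Y,s)\psi(Y)|S=s]$. Let $\MSE^{\mathrm{univ}}_\psi$ denote either the MSE of \eqref{eq:estimator} or the least MSE attainable from $(V,S)$. The result holds for both.

\begin{theorem}\label{thm:gap}
Assume \eqref{eq:model} and \eqref{eq:weak}, with $N\epsilon^2\le1/4$. For every budget $d$ and every $\psi\in L^2(P_Y)$,
\begin{equation}
\MSE^{\mathrm{univ}}_\psi-\MSE^*_\psi
=N\sum_{i=d+1}^r\sigma_i^2\,\E[\rho_{\psi,i}(S)^2]+\Delta,
\label{eq:gap}
\end{equation}
where $|\Delta|\le26N^2\epsilon^4v_\psi$.
\end{theorem}

\begin{proof}
We evaluate the projection in \eqref{eq:given} in the two cases.

\emph{Task-specific features.} A projection of $h_s$ has norm at most $\norm{h_s}$. Equality holds for all $s$ if each node sends its centered summands of $f_1^*,\dots,f_r^*$. If the modes are only limits of sums of local functions, use approximating sums. The projections then converge to $h_s$ for each $s$, and Fatou's lemma shows that their mean squared norms converge to $\E\norm{h_S}^2$. The range of $\theta$ does not depend on $f$, so
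\[
\MSE^*_\psi=v_\psi-N\sum_{i=1}^r\sigma_i^2\E[\rho_{\psi,i}(S)^2]+\theta_1N^2\epsilon^4v_\psi
\]
with $\theta_1\in[-25,1]$.

\emph{Universal features.} Pairing \eqref{eq:universal} with $g_i^*$ shows that $f_1^*,\dots,f_q^*\in\spn\{\tilde f\}$. If $d\ge r$, this span contains $h_s$. If $d<r$, it has dimension at most $d$, so it equals $\spn\{f_1^*,\dots,f_d^*\}$. In both cases
\[
\proj{h_s}{\spn\{\tilde f\}}=\sum_{i=1}^q\sigma_i\rho_{\psi,i}(s)f_i^*=\tilde c_\psi(s)^{\T}\tilde f,
\]
where the last equality is \eqref{eq:universal} averaged against $\psi(y)$ given $s$. Proposition~\ref{prop:given} with $f=\tilde f$ and $a=\tilde c_\psi$ gives
\[
\MSE^{\mathrm{univ}}_\psi=v_\psi-N\sum_{i=1}^q\sigma_i^2\E[\rho_{\psi,i}(S)^2]+\theta_2N^2\epsilon^4v_\psi
\]
with $\theta_2\in[-25,1]$. The difference is \eqref{eq:gap}.
\end{proof}

For fixed $N$ and $\epsilon\to0$, we have $\Delta=O(\epsilon^4)=o(\epsilon^2)$, which is \cite[Thm.~1]{yuan2026}. The constant does not depend on $K$, $d$, $r$, or the alphabets. An empty sum in \eqref{eq:gap} gives the following form of \cite[Cor.~1]{yuan2026}.

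\begin{corollary}
Under the assumptions of Theorem~\ref{thm:gap}, a budget $d\ge r$ guarantees $\MSE^{\mathrm{univ}}_\psi\le\MSE^*_\psi+26N^2\epsilon^4v_\psi$ for all tasks at once.
\end{corollary}

\subsection{Role of the Gaussian Model}
The model \eqref{eq:model} is a necessary hypothesis, here and in \cite{yuan2026}. With exact block averages and unrestricted estimators, the gap formula can fail for every $N$.

To see this, let $K=2$, let $S$ be constant, and let $\psi(Y)=Y$ be a uniform sign. Draw $X^{(1)}$ uniformly from $[0,1]$, independently of $Y$. Let $X^{(2)}$ equal $X^{(1)}$ with probability $(1+\epsilon Y)/2$, and let it be a fresh uniform draw otherwise. The CDK is $\epsilon y\xi(x)$, where $\xi=1$ on the diagonal and $\xi=-1$ off it. Each local observation is independent of $Y$, so $\pic=0$. Then $\tilde f=0$ is universal, its MSE is $1$, and \eqref{eq:gap} predicts a gap of $O(\epsilon^4)$.

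However, the exact averages of the first $N$ powers, centered, determine each node's unordered sample by Newton's identities. By counting the values common to both nodes, the center node almost surely recovers $M=\sum_n\xi(X_n)$. Since $\E[MY]=N\epsilon$ and $\E[M^2]=N+N(N-1)\epsilon^2$, the estimator $\epsilon M$ has MSE $1-N\epsilon^2+N(N-1)\epsilon^4$. The gap for exact averages is thus at least $N\epsilon^2-O(\epsilon^4)$.

\section{Conclusion}
The MSE gap of \cite{yuan2026} follows from one bound for weak signals in Gaussian noise. In an orthonormal basis, Bessel's inequality bounds the signal of every feature design by $\sqrt N\epsilon$. A shift of the noise then shows that nonlinear processing gains at most a constant times $N^2\epsilon^4v_\psi$. What remains is the squared length of a projection, which can be read off from the modes.

\appendices

\section{Proof of Lemma~\ref{lem:shift}}\label{app:shift}
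Write $\norm{\cdot}_2$ for the root mean square of a random variable. Since $|c|\le\delta\sqrt v$, we have $\norm{c^{\T}B}_2\le\delta^2\sqrt v$. By the independence of $W$,
\begin{align*}
\E[(T-c^{\T}Z)^2]&=\E[(T-c^{\T}B)^2]+|c|^2\\
&=v-|c|^2+\norm{c^{\T}B}_2^2.
\end{align*}
By Pythagoras, this exceeds $\E[\Var(T|Z)]$ by $\norm{\phi(Z)}_2^2$, where $\phi(Z)\defeq\E[T-c^{\T}Z|Z]$. It therefore suffices to prove $\norm{\phi(Z)}_2\le5\delta^2\sqrt v$.

Let $(T',B')$ be a copy of $(T,B)$ independent of $(T,B,W)$, and put $D\defeq B'-B$, so that $|D|\le2\delta\le1$. Write the likelihood ratio of $\cN(D,I_m)$ to $\cN(0,I_m)$ as
\[
L\defeq e^{D^{\T}W-|D|^2/2}=1+D^{\T}W+R.
\]
Averaging over $W$ alone gives $\E_W[L]=1$, $\E_W[LW]=D$, and $\E_W[L^2]=e^{|D|^2}$. Hence
\[
\E_W[R^2]=e^{|D|^2}-1-|D|^2\le|D|^4\le16\delta^4,
\]
and $\norm{T'R}_2\le4\delta^2\sqrt v$. Shifting the noise by $D$ gives
\begin{align*}
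\E[T\phi(Z)]&=\E[T'\phi(B'+W)]=\E[T'L\,\phi(B+W)]\\
&=\E[(c^{\T}W+T'R)\,\phi(Z)].
\end{align*}
The last step uses $\E[T']=0$ and $\E[T'D|B,W]=c$. These expectations exist because $T'L$ and $\phi(Z)$ are square-integrable. Subtracting $\E[c^{\T}Z\,\phi(Z)]$ and applying Cauchy--Schwarz, we obtain
\[
\norm{\phi(Z)}_2^2=\E[(T'R-c^{\T}B)\,\phi(Z)]\le5\delta^2\sqrt v\,\norm{\phi(Z)}_2,
\]
as required.\hfill$\square$

\section{Maximizers of the Nested H-Score}\label{app:hscore}
Theorem~\ref{thm:gap} uses only \eqref{eq:universal}. For completeness, we include the nesting argument of \cite{xu2024} and \cite[App.~C]{yuan2026} that leads to this equation. As there, sums of local functions are taken to form a closed space. Norms in this appendix are in $L^2(P_XP_{S,Y})$.

Let $\pim(\cdot,s)\defeq\proj{\cdk_0(\cdot,s)}{\cA}$. Consider $\bar\gamma=\bar f(x)^{\T}\bar g(s)$ and $\tilde\gamma=\tilde f(x)^{\T}\tilde g(y,s)$, where $\bar f\in\cA^{\bar d}$, $\tilde f\in\cA^d$, and $\bar d\ge\operatorname{rank}(\pim)$. By definition, the nested H-score is a constant minus half of $\norm{\cdk_0-\bar\gamma}^2+\norm{\cdk-\bar\gamma-\tilde\gamma}^2$. Let $\tilde\gamma_0$ be the average of $\tilde\gamma$ over $y$ given $s$. By Pythagoras, this sum is a constant plus
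\[
\norm{\pim-\bar\gamma}^2+\norm{\pim-\bar\gamma-\tilde\gamma_0}^2+\norm{\pic-(\tilde\gamma-\tilde\gamma_0)}^2.
\]
The kernel $\tilde\gamma-\tilde\gamma_0$ has rank at most $d$. By the Schmidt--Eckart--Young theorem \cite{schmidt1907,eckart1936}, the kernels of rank at most $d$ nearest to $\pic$ are exactly the sums of the first $q$ terms of a modal decomposition of $\pic$. Taking $\tilde\gamma$ to be such a sum and $\bar\gamma=\pim$ minimizes all three terms at once. Every maximizer of the score therefore has $\tilde\gamma_0=0$ and satisfies \eqref{eq:universal}, with a suitable choice of modes if singular values are tied.

\section*{Declaration on the Use of Artificial Intelligence}
This paper, including its proofs, was written by Claude, an AI model.

\end{document}
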